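# Decentralized Learning of Nash Stable Partitions in Repeated Hedonic Skill Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with complementary skills often have to form teams before they know what their partners can do or what the tasks require. Repeated hedonic skill games model this situation, and Valizadeh and Telikani (2026) state a Nash regret bound of $\tilde O(n^3\sqrt T)$ for them, with $n$ agents and $T$ rounds. With mixed strategies, choosing coalitions at random already has zero regret. We therefore measure regret on the partitions that actually form. When every agent has one skill and tasks are arbitrary, we give a deterministic decentralized algorithm with regret $\tilde O(n^2\sqrt T)$ in this stronger sense, independently of the number of tasks. The exponent of $T$ is optimal. The algorithm settles on an approximately stable partition that attains a $1/(\tau+1)$ fraction of the optimal welfare, up to a vanishing error, where $\tau$ is the largest task size. We also show that some restriction on the game is necessary. With multi-skill agents, every decentralized algorithm has linear worst-case regret in this sense, even when a stable partition exists.

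## Introduction

In robot teams and crowdsourcing platforms, a task is often feasible only if several capabilities meet in one group. Hedonic skill games (HSGs) capture the resulting incentives (Gourvès and Monaco 2025). An agent benefits from partners whose skills complement hers, and competes with partners whose skills duplicate hers.

Valizadeh and Telikani (2026) introduced a repeated version in which each agent observes only her own noisy utility. Their main result, Theorem 2, states that the algorithm `UCB-NE` has Nash regret $O(n^3\sqrt{T\log(n^2T/\delta)})$ in every HSG, with probability $1-\delta$.

Two facts determine what it means to improve this statement. First, uniformly random play is an exact mixed equilibrium, so zero Nash regret is attainable without learning anything. Second, `UCB-NE` as specified plays pure profiles after its first round, and the stated bound fails for it when no pure equilibrium exists (Example 1). The substantive question is whether agents can keep the *realized* partitions nearly stable while they learn.

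Our main contribution is `Nested-UCB`, an algorithm for games with singleton agents, that is, with one skill per agent and unrestricted tasks. With $q$ available coalitions, we prove the following.

- **Regret.** Both its Nash regret and its realized Nash regret are $O(n^2\log q\,\sqrt{T\log(nT/\delta)})$ (Theorem 1). This is smaller than the earlier bound by a factor $n/\log q$. Each agent uses only her own rewards, whereas the equilibrium routine of `UCB-NE` compares the estimates of all agents.
- **Welfare.** Its final partition approximates the optimal welfare within a factor $\tau+1$, up to a vanishing error. No guarantee for stable partitions can be better by more than a factor of two (Theorem 2).
- **Limits.** The rate $\sqrt T$ is optimal. In general HSGs that have a stable partition, the worst-case realized regret is $\Omega(T)$ for decentralized algorithms and $\Omega(T^{2/3})$ even with a coordinator (Theorem 3).

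## Related Work

Gourvès and Monaco (2025) show that deciding whether an HSG has a Nash stable outcome is NP-complete, and that such an outcome always exists with singleton agents or singleton tasks. The idea of seeking an equilibrium with nested skill sets comes from their treatment of known games. We combine it with Jefferson's apportionment rule (Balinski and Young 1982) and with a monotone descent in the spirit of Topkis (1979).

Cohen and Agmon (2025a,b) obtain sublinear Nash regret for additively separable preferences. Cohen (2026, Remark 1) observes that uniform play is an exact mixed equilibrium in a related coalition model, and we claim no novelty for that observation. For congestion games, Cui et al. (2022) give regret $\tilde O(\sqrt T)$ with a coordinator and $\tilde O(T^{5/6})$ without one. Later decentralized results cover potential and near-potential games (Dong, Wang, and Yu 2024; Etesami 2026). Singleton-task HSGs are congestion games, and we do not treat them. Singleton-agent HSGs need not be additively separable or have an exact potential, so these results do not give sublinear regret for them.

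Signalling through actions is a known technique in multiplayer bandits (Boursier and Perchet 2019). Our lower bounds adapt two known arguments to HSGs: the obstruction that indifferent players create for uncoupled learning (Babichenko 2012), and the cost of informative actions in partial monitoring (Lattimore and Szepesvári 2020).

## Preliminaries

An HSG has agents $N=[n]$, skills $\mathcal S=[k]$, and a finite set of tasks. Agent $i$ holds a nonempty skill set $S_i$, and every skill is held by some agent. Task $j$ requires a nonempty skill set $S_j$ and has value $v(j)>0$. Put $\tau=\max_j|S_j|$.

Each agent chooses a *label* $x_i\in[q]$, where $2\le q\le n$, and agents with the same label form a coalition. Let $C$ be the coalition of $i$, let $S(C)$ be the union of its members' skills, and let $n_s(C)$ count its members who hold $s$. Then

$$u_i(\mathbf x)=\sum_{j:\,S_j\subseteq S(C)}\ \sum_{s\in S_i\cap S_j}\frac{v(j)}{|S_j|\,n_s(C)} .$$

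Utilities are scaled to lie in $[0,1]$. The welfare $\mathrm{SW}(\mathbf x)=\sum_i u_i(\mathbf x)$ counts the value of each task once for every coalition able to execute it. Its maximum is $\mathrm{OPT}$.

**Example 1.** Let $S_1=\{a,b\}$, $S_2=\{a\}$ and $q=2$, with one task $\{a,b\}$ of value 1. The utilities are $(3/4,1/4)$ when the agents are together and $(1,0)$ when they are apart. In every pure profile, one of them gains $1/4$ by moving.

With **singleton agents** we have $k\le n$, and the agents split into *classes* $N_s=\{i:S_i=\{s\}\}$ of sizes $n_s$. For $A\subseteq\mathcal S$, define

$$w_s(A)=\sum_{j:\ s\in S_j\subseteq A\cup\{s\}}\frac{v(j)}{|S_j|},\qquad W_s=w_s(\mathcal S).$$

A member of $N_s$ in coalition $C$ earns $w_s(S(C))/n_s(C)$, and $w_s$ is monotone. Moreover $W_s\le1$, since $W_s$ is the utility of a single member of $N_s$ placed with all agents of the other classes.

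## Repeated Hedonic Skill Games with Bandit Feedback

In round $t\in[T]$, the agents draw $\mathbf x^t$ from a product distribution $\sigma^t$. Agent $i$ observes a reward in $[0,1]$ whose mean, given the past and $\mathbf x^t$, is $u_i(\mathbf x^t)$. Rewards of different agents may be correlated.

An algorithm is *decentralized* if each agent uses only $n,k,q,T$, the algorithm's parameters, her index, her skill set, her own history, and private randomness. A *coordinated* algorithm may use all skill sets and all histories. Neither knows the tasks.

**Stability Concepts.** Extend $u_i$ to mixed profiles by expectation, and define the *gap*

$$\Gamma(\sigma)=\max_{i\in N}\max_{\ell\in[q]}\big(u_i(\ell,\sigma_{-i})-u_i(\sigma)\big).$$

A pure profile is *$\varepsilon$-Nash stable* if its gap is at most $\varepsilon$, and *Nash stable* if its gap is zero.

**Regret Minimization.** We use cumulative regret.

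**Definition 1.** *The Nash regret and the realized Nash regret are*

$$\mathcal R^T=\sum_{t=1}^T\Gamma(\sigma^t),\qquad \widehat{\mathcal R}^T=\sum_{t=1}^T\Gamma(\mathbf x^t).$$

The first is the quantity analyzed in the proof of Theorem 2 of Valizadeh and Telikani (2026). By Jensen's inequality, $\mathbb E\mathcal R^T\le\mathbb E\widehat{\mathcal R}^T$. The two coincide when all $\sigma^t$ are pure.

If everyone chooses labels uniformly, all labels give an agent the same expected utility, so $\mathcal R^T=0$ in every HSG. Yet a task that needs all $n$ agents is then executed with probability only $q^{1-n}$. In the other direction, the best-response routine of `UCB-NE` returns pure profiles, so its regret in Example 1 is at least $(T-1)/4$.

## Regret Bounds and Convergence Guarantees

Until Theorem 3, all games have singleton agents.

An estimate of accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ rounds. If those rounds are spent in a profile with constant gap, exploring and then committing gives only $T^{2/3}$ regret. `Nested-UCB` therefore precedes each fine measurement with a recursive call that stabilizes the whole partition at a coarser accuracy.

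**Parameters.** Fix $\varepsilon,\delta\in(0,1)$, and put

$$\Lambda=\ln\frac{2nT^2}{\delta},\qquad K_\ell=\Big\lfloor\frac{2n}{\ell}\Big\rfloor+1,\qquad K=\sum_{\ell=1}^qK_\ell .$$

Then $3n<K=O(n\log q)$. Let $R$ be the least integer with $(2K)^R\varepsilon\ge1$. For each *scale* $r=0,\dots,R$, let

$$\varepsilon_r=(2K)^{R-r}\varepsilon,\qquad \eta_r=\frac{\varepsilon_r}{5n}.$$

Thus $\varepsilon_0\ge1>\varepsilon_1$, and

$$\eta_{r-1}>\varepsilon_r\qquad(1\le r\le R).\tag{1}$$

To *measure with accuracy $\eta$* is to average one's rewards over $\lceil\Lambda/\eta^2\rceil$ consecutive rounds.

**Algorithm 1: `Nested-UCB`**

1. Let $\mathbf x$ place every agent at label 1.
2. For $r=1,\dots,R$:
   - run `Discover`$(r)$ with background profile $\mathbf x$;
   - run `Peel`$(r,1)$ on the state $A_1=\mathcal S$, and let $\mathbf x$ be the profile it returns.
3. Play $\mathbf x$ in all remaining rounds.

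**Discovering classmates.** Initially no class is *organized*. In `Discover`$(r)$, put $\zeta=\varepsilon_r/13$. Each skill $s$ in turn receives two passes of $n^2$ slots, indexed by $(i,i')\in N^2$. A slot lasts for one measurement of accuracy $\zeta$. Agents outside $N_s$ play the background profile, and so does $N_s$ if it is already organized. Otherwise it proceeds as follows.

- In slot $(i,i')$ of the first pass, the members of $N_s\cap\{i,i'\}$ choose label 1 and the other members choose label 2. If $i\in N_s$, she records her measurement $Y_{ii'}$.
- Member $i$ is *confident* if $Y_{ii}\ge10\zeta$, and *eager* if $Y_{ii}\ge12\zeta$. She calls a measurement *low* if it is below $Y_{ii}-2\zeta$.
- The second pass repeats the first, except that a member $i'\ne i$ who is not eager stays at label 2.
- A member declares the class organized if she is eager, or if she is confident and has a low measurement in the second pass.

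A class, or its skill, is *$r$-active* if it was organized in `Discover`$(p)$ for some $p\le r$. No class is 0-active.

In a class organized at scale $p$, member $i'$ sends a bit to member $i$ as follows. Agent $i$ chooses label 1, agent $i'$ joins her exactly when the bit is 1, and all remaining members choose label 2. Agent $i$ measures with accuracy $\varepsilon_p/13$ and reads a low measurement as 1.

**States and layouts.** A *state at level $\ell$* consists of skill sets $A_1\supseteq\dots\supseteq A_\ell$ and estimates $\bar w_{s,h}$ for active $s\in A_h$ and $h<\ell$. We call $A_\ell$ the *working set*.

Let $\theta_{s,d}$ be the $n_s$-th largest of the quotients

$$\bar w_{s,h}/c\qquad(1\le h\le d,\ c=1,2,\dots),$$

counted with multiplicity. Set $\theta_{s,0}=0$ and $\bar w_{s,0}=\infty$. *Jefferson's rule* selects the $n_s$ largest quotients, breaking ties toward smaller labels. It assigns to label $h$ one member for each selected quotient of $h$. The number of members at a label is the class's *load* there.

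Given $A_1,\dots,A_q$, let $d_s=\max\{h\le q:s\in A_h\}$. In the *layout* at scale $r$, each $r$-active class follows Jefferson's rule on labels $1,\dots,d_s$. Every other class puts one member at each of the labels $2,\dots,d_s$ and the rest at label 1. Members fill these places in index order.

**Algorithm 2: `Peel`$(r,\ell_0)$**, acting on a copy of the caller's state at level $\ell_0$

1. If $r=0$, set $A_h=\emptyset$ for all $h>\ell_0$ and go to line 3.
2. For $\ell=\ell_0,\dots,q$:
   - For each *step* $\nu=1,\dots,K_\ell$:
     - (a) Set $(\mathbf x,A_\ell)\leftarrow$ `Peel`$(r-1,\ell)$.
     - (b) Play $\mathbf x$. For each $r$-active $s\in A_\ell$, the first member of $N_s$ at label $\ell$ measures with accuracy $\eta_r/2$. She adds $\eta_r/2$ and rounds up to a multiple $Z_s$ of $\eta_r$.
     - (c) She sends $Z_s$ to each classmate in turn.
     - (d) Let $a_s$ be the load of $N_s$ at label $\ell$ in $\mathbf x$, and put $I_s=a_sZ_s+\nu\eta_r$. Delete from $A_\ell$ every $r$-active $s$ with $I_s\le\theta_{s,\ell-1}$.
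   - For each $r$-active $s\in A_\ell$, set $\bar w_{s,\ell}=\min\{\bar w_{s,\ell-1},I_s\}$, using the last value of $I_s$.
   - Set $A_{\ell+1}=\{s\in A_\ell: s\text{ is }r\text{-active and }\bar w_{s,\ell}>\theta_{s,\ell}\}$.
3. Return the layout and $A_{\ell_0}$.

The bonus $\nu\eta_r$ grows with the step. This prevents noise from causing a late deletion to which the other classes would have no time to react.

In line (c), a class organized at scale $p$ encodes $Z_s/\eta_r$ with

$$b_{p,r}=\lceil\log_2(10nK\varepsilon_p/\varepsilon_r+3)\rceil$$

bits. Classes transmit simultaneously, and a class that is not transmitting plays $\mathbf x$. The line lasts exactly $\max_{1\le p\le r}n\,b_{p,r}\lceil169\Lambda/\varepsilon_p^2\rceil$ rounds.

The timetable depends only on common parameters. An agent stores only the estimates of her own class and whether her own skill belongs to each $A_h$. These data are determined by the numbers shared within her class. Members of an unorganized class stay at label 1 throughout `Peel`. Hence the algorithm is decentralized. If an estimation failure leaves an instruction undefined, the agent chooses label 1.

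## Theoretical Analysis

We first show that all measurements are accurate.

**Lemma 1.** *With probability at least $1-\delta$, every measurement of accuracy $\eta$ during which the agent's mean utility is constant lies within $\eta$ of that mean.*

*Proof.* Fix an agent and an interval of $L$ rounds. Her reward errors are martingale differences, each with conditional range of length 1. By the Azuma–Hoeffding inequality, their sum exceeds $\sqrt{L\Lambda}$ in absolute value with probability at most $2e^{-2\Lambda}$. Take a union bound over the at most $nT^2$ choices of agent and interval. □

We work on this event through the proof of Theorem 2. The next lemma explains why signalling is affordable: a class whose signals are weak, and therefore slow, also has little effect on anyone else.

**Lemma 2.** *If $\mathbf x$ and $\mathbf y$ differ only in the choices of agents with skills in $D$, then $\Gamma(\mathbf y)\le\Gamma(\mathbf x)+2\sum_{s\in D}W_s$.*

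*Proof.* An agent with skill $s\in D$ can gain at most $W_s$. For any other agent $i$ and any label $\ell$, the utilities $u_i(\ell,\mathbf x_{-i})$ and $u_i(\ell,\mathbf y_{-i})$ have the same denominator. Their numerators differ only in terms $v(j)/|S_j|$ for tasks that require a skill in $D$. These terms total at most $\sum_{s\in D}W_s$, so each deviation gain changes by at most twice that amount. □

Jefferson's rule removes the incentives to move within a class.

**Lemma 3.** *Suppose $\bar w_{s,1}\ge\dots\ge\bar w_{s,d}>\theta_{s,d-1}$. Then Jefferson's rule on labels $1,\dots,d$ gives loads $a_1\ge\dots\ge a_d\ge1$ with*

$$\frac{\bar w_{s,h}}{a_h}\ \ge\ \theta_{s,d}\ \ge\ \frac{\bar w_{s,h}}{a_h+1}\qquad(h\le d).$$

*If also $\bar w_{s,d}>\theta_{s,d}$, then $n_s\ge d+1$.*

*Proof.* For $g<h$, the quotient $\bar w_{s,g}/c$ precedes $\bar w_{s,h}/c$, so the loads are nonincreasing. Every quotient preceding $\bar w_{s,d}/1$ belongs to a smaller label and exceeds $\theta_{s,d-1}$. There are fewer than $n_s$ of these, so $a_d\ge1$. The displayed inequalities hold because the first quotient is selected and the last is not. Finally, if $\bar w_{s,d}>\theta_{s,d}$, then $d$ quotients strictly exceed the $n_s$-th largest, so $d<n_s$. □

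**Lemma 4.** *Suppose every skill is present at label 1 in the background profiles of `Discover`$(1),\dots,$`Discover`$(r)$. After these calls:*

1. *the members of each class agree on whether and when it was organized;*
2. *the members of an organized class know their class, and decode its bits correctly whenever all other skills are present at label 1;*
3. *every class that is not $r$-active has $W_s\le\varepsilon_r$.*

*Proof.* For $r=0$, use $W_s\le1\le\varepsilon_0$. Inductively, consider a class that is still unorganized at the start of `Discover`$(r)$. A member $i$ at label 1 has mean $W_s$ if no classmate is there, and $W_s/2$ if one is.

If $i$ is confident, then $W_s\ge9\zeta$, so

$$W_s/2+\zeta<W_s-3\zeta\le Y_{ii}-2\zeta\le W_s-\zeta .$$

Her measurement is therefore low exactly when a classmate is present. She identifies her classmates in the first pass and the eager ones in the second. The same test decodes later bits.

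If some member is eager, then $W_s\ge11\zeta$. All members are then confident, and all declare the class organized. If no member is eager, nobody makes this declaration, and $W_s<13\zeta=\varepsilon_r$. □

In particular,

$$W_s\le\varepsilon_{p-1}=2K\varepsilon_p\quad\text{for a class organized at scale }p.\tag{2}$$

We now state the invariant of the recursion. A state at level $\ell$ is *$r$-valid* if the following conditions hold.

- **(V1)** $\mathcal S=A_1\supseteq\dots\supseteq A_\ell$. If $s\in A_h$ with $h\ge2$, then $N_s$ is organized and $n_s\ge h$.
- **(V2)** For $r$-active $s\in A_h$ with $h<\ell$,
$$w_s(A_h)\le\bar w_{s,h}\le w_s(A_h)+\varepsilon_r,\qquad \theta_{s,h-1}<\bar w_{s,h}\le\bar w_{s,h-1}.$$
For $r$-active $s\in A_\ell$, we have $\theta_{s,\ell-1}<\bar w_{s,\ell-1}$.
- **(V3)** For $r$-active $s\in A_h\setminus A_{h+1}$ with $h<\ell$, we have $w_s(A_{h+1})\le\theta_{s,h}$.

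The initial state $A_1=\mathcal S$ is $r$-valid, and every $r$-valid state is $(r-1)$-valid.

Deleting $s$ from a working set $B$ at level $\ell$ is *$r$-justified* if $s$ is $r$-active and

$$w_s(B)\le\theta_{s,\ell-1}-\eta_r .$$

No such deletion is possible at level 1. By monotonicity of the functions $w_s$, justified deletions preserve $r$-validity. An $(r-1)$-justified deletion is also $r$-justified.

**Lemma 5.** *Suppose the conclusions of Lemma 4 hold at all scales up to $r$, and run `Peel`$(r,\ell_0)$ on an $r$-valid state. Then:*

1. *the returned set $A_{\ell_0}$ is obtained from the input working set by $r$-justified deletions;*
2. *in the returned profile $\mathbf x$, label $h$ has skill set $A_h$, with $A_1=\mathcal S$, and each class has nonincreasing loads;*
3. *$\Gamma(\mathbf x)\le\varepsilon_r$, and each member of an $r$-active class $N_s$ earns at least $\theta_{s,d_s}-\varepsilon_r$.*

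*Proof.* We use induction on $r$. For $r=0$ there are no deletions, the second claim follows from (V1), and the third follows from $\varepsilon_0\ge1$.

Let $r\ge1$, and suppose level $\ell$ starts in an $r$-valid state. We show that level $\ell+1$ does too.

*Validity within a level.* By induction, line (a) makes only justified deletions. Write $B_\nu$ for the working set after line (a) of step $\nu$. The profile played in line (b) has skill set $B_\nu$ at label $\ell$. Since loads are nonincreasing, $1\le a_s\le n_s/\ell$ for $s\in B_\nu$.

Lemma 1 gives

$$w_s(B_\nu)/a_s\le Z_s\le w_s(B_\nu)/a_s+2\eta_r .$$

By (2), the integer $Z_s/\eta_r$ fits in the allotted bits. During line (c), each transmitting class keeps its receiver at label 1, and every other class has a member there. All messages are therefore decoded correctly. As $\nu+2a_s\le4n+1\le5n$, we obtain

$$w_s(B_\nu)+\nu\eta_r\ \le\ I_s\ \le\ w_s(B_\nu)+(\nu+2a_s)\eta_r\ \le\ w_s(B_\nu)+\varepsilon_r .\tag{3}$$

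The first inequality shows that deletions in line (d) are $r$-justified. Thus validity persists through the steps. At level $\ell_0$, this also proves the first claim.

*Line (d) deletes nothing in the last step.* Suppose line (d) deletes nothing in a step $\nu<K_\ell$. By (3) and (1), every $r$-active $s\in B_\nu$ satisfies

$$w_s(B_\nu)>\theta_{s,\ell-1}-\varepsilon_r>\theta_{s,\ell-1}-\eta_{r-1}.$$

No deletion from $B_\nu$ is then $(r-1)$-justified, so $B_{\nu+1}=B_\nu$.

Cut the sequence of steps after each step in which line (d) deletes a skill. Consider a resulting block $\nu',\dots,\nu$ that ends with the deletion of $s$. By the preceding paragraph, all its steps measure the same set $B$. If $\nu'<\nu$, then $s$ survived step $\nu'$, with some load $a'\le n_s/\ell$. Applying (3) at both ends gives

$$w_s(B)+\nu\eta_r\le\theta_{s,\ell-1}<w_s(B)+(\nu'+2a')\eta_r .$$

Hence the block has length $\nu-\nu'+1\le2a'\le2n_s/\ell$. The same bound holds for a block of length one, because $n_s\ge\ell$.

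A skill is deleted at most once, so these blocks have total length at most $\sum_s2n_s/\ell=2n/\ell<K_\ell$. The last step belongs to none of them.

*Passing to the next level.* The final set $A_\ell$ is thus the set measured in the last step. For $r$-active $s\in A_\ell$, both $I_s$ and $\bar w_{s,\ell-1}$ are at least $w_s(A_\ell)$ and strictly exceed $\theta_{s,\ell-1}$. Also $I_s\le w_s(A_\ell)+\varepsilon_r$. Their minimum $\bar w_{s,\ell}$ therefore satisfies (V2).

The remaining part of (V2) holds by the definition of $A_{\ell+1}$, and Lemma 3 gives (V1). For $r$-active $s\in A_\ell\setminus A_{\ell+1}$,

$$w_s(A_{\ell+1})\le w_s(A_\ell)\le\bar w_{s,\ell}\le\theta_{s,\ell},\tag{4}$$

which gives (V3).

*The returned profile.* The final state, at level $q+1$, is $r$-valid. By (V1), (V2) and Lemma 3, class $N_s$ occupies exactly the labels $1,\dots,d_s$, with nonincreasing loads. This is the second claim.

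An agent whose class is not $r$-active can gain at most $W_s\le\varepsilon_r$. Now let $s$ be $r$-active, with $d=d_s$ and loads $a_1,\dots,a_d$. A member at label $h$ earns

$$\frac{w_s(A_h)}{a_h}\ge\frac{\bar w_{s,h}-\varepsilon_r}{a_h}\ge\theta_{s,d}-\varepsilon_r .$$

Moving to another label $g\le d$ pays at most $\bar w_{s,g}/(a_g+1)\le\theta_{s,d}$. Moving to a label $g>d$ pays $w_s(A_g)\le w_s(A_{d+1})\le\theta_{s,d}$, by (V3). This proves the third claim. □

The initial profile and every returned layout have all skills at label 1. Lemmas 4 and 5 therefore apply alternately for $r=1,\dots,R$. We can now prove the main result.

**Theorem 1.** *In every repeated HSG with singleton agents, with probability at least $1-\delta$, `Nested-UCB` satisfies*

$$\mathcal R^T=\widehat{\mathcal R}^T\le\varepsilon T+O\!\left(\frac{n^2K^2\Lambda}{\varepsilon}\right),$$

*and after $O(n^2K\Lambda/\varepsilon^2)$ rounds it plays a fixed $\varepsilon$-Nash stable profile. In particular, for $\varepsilon=c\,nK\sqrt{\Lambda/T}$ with a sufficiently large absolute constant $c$,*

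$$\mathcal R^T=\widehat{\mathcal R}^T=O\!\left(n^2\log q\,\sqrt{T\log(nT/\delta)}\right),$$

*and learning ends by round $T/n$. If this value of $\varepsilon$ is at least 1, any fixed profile meets the regret bound.*

*Proof.* The algorithm plays pure profiles, so the two regrets coincide.

Consider lines (b) and (c) of one step at scale $r$. By Lemma 5, the profile $\mathbf x$ has gap at most $\varepsilon_{r-1}=2K\varepsilon_r$. Line (b) takes $O(n^2\Lambda/\varepsilon_r^2)$ rounds. Since $b_{p,r}=O(n\varepsilon_p/\varepsilon_r)$, a class organized at scale $p\le r$ transmits for

$$O\!\left(\frac{n_s\,b_{p,r}\Lambda}{\varepsilon_p^2}\right)=O\!\left(\frac{n_s\,n\Lambda}{\varepsilon_p\varepsilon_r}\right)\tag{5}$$

rounds. The same estimate with $n$ in place of $n_s$ shows that line (c) takes $O(n^2\Lambda/\varepsilon_r^2)$ rounds.

The gap of $\mathbf x$ thus contributes $O(n^2K\Lambda/\varepsilon_r)$ to the regret of these lines. By Lemma 2 and (2), a transmitting class adds at most $4K\varepsilon_p$ per round. Multiplying by (5) and summing over classes gives another $O(n^2K\Lambda/\varepsilon_r)$.

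Let $P_r$ be the largest regret of a call to `Peel` at scale $r$, and $D_r$ its largest duration. A call has at most $K$ steps, and $P_0=D_0=0$. For an absolute constant $C$,

$$P_r\le K\Big(P_{r-1}+\frac{Cn^2K\Lambda}{\varepsilon_r}\Big),\qquad D_r\le K\Big(D_{r-1}+\frac{Cn^2\Lambda}{\varepsilon_r^2}\Big).$$

Because $\varepsilon_{r-1}=2K\varepsilon_r$, these imply

$$\varepsilon_rP_r\le\tfrac12\varepsilon_{r-1}P_{r-1}+Cn^2K^2\Lambda,\qquad \varepsilon_r^2D_r\le\tfrac12\varepsilon_{r-1}^2D_{r-1}+Cn^2K\Lambda .$$

Hence $P_r\le2Cn^2K^2\Lambda/\varepsilon_r$ and $D_r\le2Cn^2K\Lambda/\varepsilon_r^2$.

`Discover`$(r)$ takes $O(kn^2\Lambda/\varepsilon_r^2)$ rounds. Its background profile has gap at most $\varepsilon_{r-1}$. At any time at most one class departs from that profile, and that class has $W_s\le\varepsilon_{r-1}$. By Lemma 2, the gap is at most $3\varepsilon_{r-1}=6K\varepsilon_r$. Since $k\le K$, its regret and duration obey the same bounds as $P_r$ and $D_r$, up to constants.

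The sums over $r$ are geometric and dominated by $\varepsilon_R=\varepsilon$. Every subsequent round has gap at most $\varepsilon$. If the horizon ends earlier, nonnegative terms are omitted and the bound still holds. For the stated choice of $\varepsilon$, the regret is $O(nK\sqrt{\Lambda T})$ and the duration is $O(T/(c^2K))\le T/n$. □

A skill is withdrawn only when its prospective share is small. This also controls the welfare lost.

**Theorem 2.** *On the event of Theorem 1, the profile $\mathbf x$ played in line 3 of `Nested-UCB` satisfies*

$$\mathrm{SW}(\mathbf x)\ge\frac{\mathrm{OPT}}{\tau+1}-n\varepsilon .$$

*Conversely, for every $\tau\ge2$ and $\gamma<1+\tau/2$, some singleton-agent HSG with largest task size $\tau$ has $\mathrm{OPT}>\gamma\,\mathrm{SW}(\mathbf y)$ for every Nash stable $\mathbf y$.*

*Proof.* The successive working sets of `Peel`$(R,1)$ form a decreasing sequence, in which we include the intermediate deletions passed up by subcalls. For each $s$ with $d_s<q$, let $B_s$ be the last set in this sequence that contains $s$.

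If $s$ is $R$-active, it left by a justified deletion or when a new level was opened. In the latter case (4) applies, so in both cases $w_s(B_s)\le\theta_{s,d_s}$. If $s$ is not $R$-active, then $w_s(B_s)\le W_s\le\varepsilon$. By Lemma 5, in all cases

$$w_s(B_s)\le u_i(\mathbf x)+\varepsilon\qquad(i\in N_s).$$

Tasks executed at all $q$ labels of $\mathbf x$ contribute at most $\mathrm{SW}(\mathbf x)$ to $\mathrm{OPT}$. Charge every other task $j$ to a skill $s\in S_j$ that leaves the sequence first. Then $S_j\subseteq B_s$, so the tasks charged to $s$ have total value at most $\tau w_s(B_s)$. In any profile, at most $n_s$ coalitions can execute such a task. Therefore

$$\mathrm{OPT}\le\mathrm{SW}(\mathbf x)+\tau\sum_{s:\,d_s<q}n_sw_s(B_s)\le(\tau+1)\,\mathrm{SW}(\mathbf x)+\tau n\varepsilon .$$

For the converse, take one agent with skill $z$ and $q$ agents with each of the skills $s_1,\dots,s_\tau$. Before scaling, task $\{z,s_1\}$ has value $2(q+1)$ and task $\{s_1,\dots,s_\tau\}$ has value $\tau$.

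A holder of $s_1$ earns at most 1 away from the holder of $z$, and at least $(q+1)/q$ with her. In a stable profile all holders of $s_1$ are therefore together, and welfare is at most $2(q+1)+\tau$. Spreading each of the classes $N_{s_1},\dots,N_{s_\tau}$ over all labels gives $2(q+1)+q\tau$. The ratio tends to $1+\tau/2$ as $q\to\infty$. □

Finally, we show that the exponent of $T$ in Theorem 1 is optimal, and that the theorem cannot extend to all HSGs with a stable partition.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for every $T$, with $q=2$.*

1. *Every coordinated algorithm has $\mathbb E\widehat{\mathcal R}^T\ge c_0\sqrt T$ on some HSG with three singleton agents.*
2. *Every decentralized algorithm has $\mathbb E\widehat{\mathcal R}^T\ge c_0T$ on some six-agent HSG that has $\tau\le2$ and a Nash stable profile. This holds even with noiseless rewards.*
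3. *Every coordinated algorithm has $\mathbb E\widehat{\mathcal R}^T\ge c_0T^{2/3}$ on some six-agent HSG that has $\tau\le2$ and a Nash stable profile.*

*Proof.* Parts 1 and 3 use independent Bernoulli rewards, the inequality $\mathrm{KL}(p,p')\le(p-p')^2/(p'(1-p'))$, and the following standard argument. Suppose two games have the same skill sets, and their gaps sum to at least $g$ at every profile. If the laws of the histories have divergence at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. The two expected regrets then sum to at least $gT/2$.

*Part 1.* Agents 1 and 2 hold $a$, and agent 3 holds $b$. Task $\{a\}$ has value $1/4$, and task $\{a,b\}$ has value $2\beta$. The two games have $\beta=1/4\pm\Delta$, where $\Delta=1/(16\sqrt T)$.

If both holders of $a$ are with agent 3, either gains $\Delta/2$ by leaving in the minus game. If exactly one is, the other gains $\Delta/2$ by joining in the plus game. If neither is, agent 3 gains $\beta$ by moving. So we may take $g=\Delta/2$.

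Means that differ between the games lie in $[3/16,9/16]$ and differ by at most $2\Delta$. By the chain rule, the divergence is at most $3\cdot27\Delta^2T<1/2$. The regrets therefore sum to at least $\sqrt T/64$.

*Construction for parts 2 and 3.* Let $e_{ii'}=\mathbf 1\{x_i=x_{i'}\}$ and $0<\Delta\le1$. Define

$$\begin{aligned}
f_1&=f_2=0,\qquad f_4=e_{34},\qquad f_6=e_{56},\\
f_3&=-z_3(1-e_{13})+e_{23}-2e_{34},\\
f_5&=-z_5(1-e_{15})-e_{25}-2e_{56}.
\end{aligned}$$

Game I has $(z_3,z_5)=(3-\Delta,3)$, and game II has $(z_3,z_5)=(3,3-\Delta)$.

We realize both as HSGs with the same skill sets. Give each agent $i$ a private skill $p_i$, and give each pair $\{i,i'\}$ a skill $s_{ii'}$ held only by that pair. The following tasks pay only $i$ and $i'$.

| Task | Value | Change in payments to $(i,i')$ when they are together |
|---|---|---|
| $\{p_i,p_{i'}\}$ | $2y$ | $(y,y)$ |
| $\{s_{ii'}\}$ | $2y$ | $(-y,-y)$ |
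| $\{p_i,s_{ii'}\}$ | $4y$ | $(-y,y)$ |
| $\{p_{i'},s_{ii'}\}$ | $4y$ | $(y,-y)$ |

Nonnegative combinations of these vectors give any pair of coefficients of $e_{ii'}$, and a task $\{p_i\}$ adds a constant to the utility of $i$. All coefficients are bounded uniformly in $\Delta$. Hence there is an absolute constant $H\ge12$ such that $H+f_i$ are HSG utilities in both games. Scaling by $\kappa=1/(2H)$ gives $u_i=1/2+\kappa f_i\in[1/4,3/4]$.

Call a profile *regular* if agents $1,3,4,5,6$ are together. An irregular profile has gap at least $\kappa$ in both games. Indeed, if agent 4 is apart from 3, or 6 is apart from 5, she gains $\kappa$ by moving. Otherwise agent 3 or 5 is apart from agent 1, and gains at least $3\kappa$ by moving.

In a regular profile, only agents 3 and 5 can gain. If agent 2 is with the others, their gains from moving are $\kappa(1-z_3)$ and $\kappa(3-z_5)$. If agent 2 is alone, they are $\kappa(3-z_3)$ and $\kappa(1-z_5)$. The gaps are therefore as follows.

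| Regular profile | Game I | Game II |
|---|---|---|
| $x_1=x_2$ | $0$ | $\kappa\Delta$ |
| $x_1\ne x_2$ | $\kappa\Delta$ | $0$ |

In particular, both games have a Nash stable profile.

*Part 2.* Take $\Delta=1$ and noiseless rewards. Agents 1 and 2 always receive $1/2$, so their joint action sequence has the same law in both games. Every round with $x_1=x_2$ costs at least $\kappa$ in game II. Every other round costs at least $\kappa$ in game I. The expected regrets sum to at least $\kappa T$.

*Part 3.* Take $\Delta=T^{-1/3}$. Regular profiles have identical reward laws in the two games. An irregular round contributes divergence at most $2\cdot\frac{16}{3}\kappa^2\Delta^2\le\Delta^2$.

Let $J$ be the expected number of irregular rounds in game I. If $J\ge1/(2\Delta^2)$, the regret in game I is at least $\kappa T^{2/3}/2$. Otherwise the divergence of the histories is at most $1/2$. Taking $g=\kappa\Delta$, the regrets then sum to at least $\kappa T^{2/3}/2$. □

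For fixed $n$, the exponent in part 3 is attained. A coordinator can sample every profile $\lceil T^{2/3}\rceil$ times and then commit to one with the smallest estimated gap. By Lemma 1, this gives regret $\tilde O(T^{2/3})$ whenever a stable profile exists.

## Conclusion and Future Work

Agents with one skill each can learn a stable coalition structure from their own rewards, with realized Nash regret $\tilde O(n^2\sqrt T)$ and a welfare guarantee within a factor of two of the best possible. For unrestricted skill sets, the existence of a stable partition is not enough: decentralized learning can fail entirely, and a coordinator must pay $T^{2/3}$.

Several questions remain. Our lower bound does not determine the dependence on $n$, and $n^2$ may not be optimal. The algorithm uses indices and a common clock, so anonymous or asynchronous agents would need other methods. It is also open whether a coordinator can attain the $T^{2/3}$ rate in general HSGs with polynomial dependence on the size of the game.
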